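\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf Limits of chattering suppression by regularized quasi-continuous sliding mode control with actuator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}

\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
A non-overshooting quasi-continuous sliding mode controller was regularized in \cite{reg} by keeping its denominator above a small $\mu>0$. This paper shows how much such a regularization can achieve when the double integrator is driven through a first- or second-order linear actuator, under a constant load smaller than the gain $\gamma$. For a class of denominators containing both schemes of \cite{reg}, we bound from below the residual error and the actuator oscillation of every bounded non-convergent solution, for every $\mu$. For those two schemes, only a null set of solutions converges. With a second-order actuator, the error has a floor independent of $\mu$. With a first-order actuator of time constant $\tau$ and no load, the least error of non-convergent solutions is asymptotic to $\gamma\tau^2/\bigl(2\ln^2(\gamma\tau^2/\mu)\bigr)$ as $\mu\to0$. This law is attained from an open set of initial states, with the actuator oscillating at the full relay amplitude.
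\end{abstract}

\section{Introduction}
\label{sec:1}

Sliding mode control rejects bounded matched perturbations by a discontinuous feedback, and a usual remedy for the resulting chattering is to smooth the feedback in a thin layer, see e.g. \cite{shtessel}. A main source of chattering, however, is the actuator dynamics left out of the design model \cite{utkin}. Its effect on higher-order sliding modes has been studied by describing functions and Poincar\'e maps \cite{boiko,rosales}. For bounded homogeneous controllers of order two, an actuator with a small time constant $\tau$ is known to leave an error $O(\tau^2)$ \cite{levfrid}. These works bound the error from above or describe particular periodic motions.

Ruderman and Efimov \cite{orig} combined quasi-continuous control \cite{levant} with the nonlinear damping of \cite{ond}. Their law $u=-(\gamma x_1+|x_2|x_2)/|x_1|$, which is unbounded near $x_1=0$, stabilizes a perturbed double integrator in finite time without overshoot. To suppress chattering at the equilibrium, in \cite{reg} they replaced the denominator by $\max\{\mu,|x_1|\}$ or $\mu+|x_1|$. For the first scheme they studied integral input-to-state stability (iISS) and estimated a residual error proportional to $\mu$. A later modification \cite{modif} removes the damping in two quadrants. The analysis in all three papers assumes an ideal actuator, so it sets no limit on the accuracy gained by decreasing $\mu$.

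This work finds that limit for first- and second-order linear actuators and constant loads. Theorem \ref{thm:lower} gives lower bounds for all bounded non-convergent solutions, with no small parameter and no assumption of periodicity. For $\mu\le\gamma\tau^2$, the actuator output of these solutions oscillates with a fixed fraction of the amplitude $\gamma$, and a second-order actuator imposes an error floor for all $\mu$. For a first-order actuator, Theorem \ref{thm:exact} shows that the least error does tend to zero with $\mu$, but only as $1/\ln^2\mu$, and gives the exact constant. We know of no earlier bounds of either kind for this controller. They do not contradict \cite{reg}, where the actuator is absent.

The problem statement and notation follow below, and section \ref{sec:2} recalls two classical tools. The results are proved in section \ref{sec:3} and evaluated for published parameter values in section \ref{sec:4}. Section \ref{sec:5} lists what remains open.

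\subsection*{Problem statement}

Consider the closed loop
\begin{equation}\label{eq:loop}
\begin{gathered}
\dot x_1=x_2,\qquad \dot x_2=w+d,\\
\sigma\ddot w+\tau\dot w+w=u=-\frac{\gamma x_1+|x_2|x_2}{\rho(x_1)},
\end{gathered}
\end{equation}
where $w$ is the actuator output, $\gamma,\tau>0$, $\sigma\ge0$, and the load $d$ is constant with $|d|<\gamma$. The actuator has order one if $\sigma=0$ and order two otherwise.

The denominator belongs to the class $\mathcal R_\mu$ of even $1$-Lipschitz functions that are nondecreasing on $\mathbb R_+$ and satisfy
\[
\max\{\mu,|s|\}\le\rho(s)\le\mu+|s|.
\]
The two schemes of \cite{reg} are the extreme members of this class. Our goal is to find how small the oscillations of $x_1$ and $w$ can be made by the choice of $\mu>0$ and $\rho\in\mathcal R_\mu$.

\subsection*{Notation}
\begin{itemize}
\item $\mathbb R_+=[0,\infty)$, and $\|\cdot\|$ is the supremum norm on an interval.
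\item The dimensionless parameters are
\[
\kappa=1-\frac{|d|}{\gamma},\qquad m=\frac{\mu}{\gamma\tau^2},\qquad \ell=\ln\frac1m .
\]
\item We write $x=x_1$, $v=x_2$, $a=w+d$, and $\Lambda(x)=\int_0^x ds/\rho(s)$.
\end{itemize}

\section{Preliminaries}
\label{sec:2}

The system \eqref{eq:loop} is locally Lipschitz, so its solutions are unique and its flow is locally Lipschitz in both time directions.

\begin{defin}
A solution of \eqref{eq:loop} is called \emph{chattering} if it is defined and bounded on $\mathbb R_+$ and does not converge to an equilibrium. Its \emph{residual error} and \emph{chattering amplitude} are
\[
X=\limsup_{t\to\infty}|x_1(t)|,\qquad U=\limsup_{t\to\infty}|w(t)+d|.
\]
\end{defin}

Since $x_2$ is bounded, $-d$ is the mean value of $w$. We will use the Landau--Kolmogorov inequalities \cite[Ch.~I]{mpf} and the saddle point property \cite[Ch.~III]{hale}.

\begin{theorem}\label{thm:LK}
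Let $y\in C^n$ and $0<j<n$. On any interval of length at least $t_0>0$,
\[
\|y^{(j)}\|\le C(n,t_0)\bigl(\|y\|+\|y\|^{1-j/n}\|y^{(n)}\|^{j/n}\bigr).
\]
On a half-line, $\|y'\|^2\le4\|y\|\,\|y''\|$.
\end{theorem}

\begin{theorem}\label{thm:saddle}
Let the matrix $J$ have no eigenvalue on the imaginary axis. Let $g(0)=0$, and let the Lipschitz constant of $g$ on a ball around $0$ tend to zero with the radius. Then the solutions of $\dot z=Jz+g(z)$ that stay in a sufficiently small ball around $0$ for all $t\ge0$ lie on a Lipschitz graph over the stable subspace of $J$.
\end{theorem}

\section{Main results}
\label{sec:3}

With $f(x)=\gamma x-d\rho(x)$, the system \eqref{eq:loop} reads
\begin{equation}\label{eq:scalar}
\sigma\ddot a+\tau\dot a+a+\frac{f(x)+|v|v}{\rho(x)}=0,
\end{equation}
where $v=\dot x$ and $a=\ddot x$. The slope of $f$ is at least $\kappa\gamma$, so $f$ has a single zero $x_*$, which gives the only equilibrium. From $|x_*|=(1-\kappa)\rho(x_*)$ we get $\rho(x_*)\le\mu/\kappa$. Hence $e=x-x_*$ satisfies
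\begin{equation}\label{eq:e}
ef(x)\ge\kappa\gamma e^2,\qquad \kappa|e|\le\rho(x)\le\frac{\mu}{\kappa}+|e|.
\end{equation}

\begin{prop}\label{prop:basic}
Every solution of \eqref{eq:loop} converges to the equilibrium, or is chattering, or has unbounded $x_1$. If $d=0$ or $\rho$ is $C^1$ near $x_*$, then the initial states of the convergent solutions have Lebesgue measure zero.
\end{prop}

\begin{proof}
Let $x$ be bounded on its maximal interval of existence, and let $n\in\{3,4\}$ be the order of \eqref{eq:scalar}. On any $[0,t]$ in that interval with $t\ge t_0>0$, Theorem \ref{thm:LK} and \eqref{eq:scalar} give
\[
\|x^{(n)}\|\le C\bigl(1+\|x^{(n)}\|^{2/n}+\|x^{(n)}\|^{(n-1)/n}\bigr),
\]
with $C$ independent of $t$. Thus the whole state is bounded, and the solution is defined on $\mathbb R_+$.

Under either additional assumption, \eqref{eq:scalar} differs from its linearization by a term as in Theorem \ref{thm:saddle}. The characteristic polynomial is $\sigma s^4+\tau s^3+s^2+k$ with $k>0$. It has no root on the imaginary axis, and it is not Hurwitz because the linear term is missing. So the graph in Theorem \ref{thm:saddle} has measure zero. Every convergent solution starts in one of its backward images at integer times, and these are null sets too.
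\end{proof}

The additional assumption holds for both schemes of \cite{reg} and every $|d|<\gamma$. In particular, asymptotic stability for $d=0$, and with it iISS, is lost for every $\tau>0$. The question is how large the resulting oscillation must be.

\subsection{Lower bounds for every $\mu$}

Multiplying by $v$ and by $e$ is a classical way to obtain a priori estimates for equations like \eqref{eq:scalar}, cf. \cite{rsc}. Here it yields, for any constant $c$,
\begin{multline}\label{eq:id1}
\frac{d}{dt}\Bigl[\sigma\Bigl(v\dot a-\frac{a^2}{2}\Bigr)+\tau va+\frac{v^2}{2}+\int_0^x\frac{f}{\rho}\,ds\\
+|v|v\bigl(\Lambda(x)-c\bigr)\Bigr]=\tau a^2+2\bigl(\Lambda(x)-c\bigr)|v|a,
\end{multline}
\begin{multline}\label{eq:id2}
\frac{d}{dt}\Bigl[\sigma(e\dot a-va)+\tau\Bigl(ea-\frac{v^2}{2}\Bigr)+ev\Bigr]\\
=v^2-\sigma a^2-\frac{e\bigl(f(x)+|v|v\bigr)}{\rho(x)}.
\end{multline}
The first identity limits the frequency of a sustained oscillation, while the second forces a small oscillation to be fast.

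\begin{theorem}\label{thm:lower}
For any $\gamma,\tau,\mu>0$, $\sigma\ge0$, constant $|d|<\gamma$ and $\rho\in\mathcal R_\mu$, every chattering solution of \eqref{eq:loop} satisfies
\begin{align}
X&\ge\gamma\tau^2\begin{cases}\kappa\sqrt m/4, & m\ge1,\\[1mm]
\kappa^2/\bigl(16(1+\ell)^2\bigr), & m\le1,\end{cases}\label{eq:X}\\
X&\ge\kappa^3\gamma\min\{\sigma/2,\ \tau^2/16\},\label{eq:floor}\\
U&\ge\frac{\kappa^4\gamma}{2+16\sqrt m}.\label{eq:U}
\end{align}
\end{theorem}

\begin{proof}
All derivatives of $x$ occurring in \eqref{eq:scalar} are uniformly continuous. If $v$ were square integrable, repeated use of Barbalat's lemma \cite{khalil} would show that they tend to zero, and then $x\to x_*$. Hence $N(t)=\int_0^tv^2\to\infty$. Consider the ratios
\[
\frac1N\int_0^ta^2,\qquad\frac1N\int_0^t\frac{e^2}{\rho(x)},\qquad\frac1N\int_0^t|ea|.
\]
The brackets in \eqref{eq:id1} and \eqref{eq:id2} are bounded. So the first ratio is bounded as $t\to\infty$ by \eqref{eq:id1} and the Cauchy--Schwarz inequality, the second by \eqref{eq:id2} and \eqref{eq:e}, and the third by the first two. Let $A$, $E$, $S$ be their limits along a common sequence of times tending to infinity. Initial time intervals do not affect these limits, so $|x|$ and $|a|$ may be estimated by $X$ and $U$.

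Integrating \eqref{eq:id1} with $c=0$, \eqref{eq:id2}, and $\frac{d}{dt}(ev)=v^2+ea$, we obtain respectively
\begin{gather}
\tau A\le2\Lambda(X)\sqrt A,\label{eq:av1}\\
\sigma A+\kappa\gamma E\le1+1/\kappa\le2/\kappa,\label{eq:av2}\\
1\le S\le\sqrt{\rho(X)EA}.\label{eq:av3}
\end{gather}
By \eqref{eq:av2}, $E\le2/(\kappa^2\gamma)$ and $\kappa^3\gamma\sigma AE\le1$. Therefore
\begin{equation}\label{eq:implicit}
\rho(X)\Lambda^2(X)\ge\frac{\kappa^2\gamma\tau^2}{8},\qquad\rho(X)\ge\kappa^3\gamma\sigma.
\end{equation}
If $X\le\mu$, then $\rho(X)\le2\mu$ and $\Lambda(X)\le X/\mu$. Thus
\[
X\ge X^2/\mu\ge\kappa^2\gamma\tau^2/16,
\]
which gives \eqref{eq:X} and \eqref{eq:floor}. If $X\ge\mu$, then $\rho(X)\le2X$ gives \eqref{eq:floor}, and \eqref{eq:X} is immediate when $m\ge1$ or $X\ge\gamma\tau^2$. In the remaining case, $\Lambda(X)\le1+\ln(X/\mu)\le1+\ell$, and \eqref{eq:X} follows from \eqref{eq:implicit}.

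To prove \eqref{eq:U}, put $r=\rho(x)$. At a point $s$ with $|x-s|=z$ we have $\rho(s)\ge r-z$ and $\rho(s)\ge|s|\ge z-r$. Hence $\rho(s)\ge\sqrt{\mu|r-z|}$, and
\[
|\Lambda(x)-\Lambda(x_*)|\le\int_0^{|e|}\frac{dz}{\sqrt{\mu|r-z|}}\le\sqrt{\frac{8e^2}{\mu r}}.
\]
Now \eqref{eq:id1} with $c=\Lambda(x_*)$ gives
\[
\tau A\le2U\sqrt{8E/\mu}\le\frac{8U}{\kappa\sqrt{\gamma\mu}}.
\]
On the other hand, \eqref{eq:e} and the Cauchy--Schwarz inequality give $S^2\le E(\mu A/\kappa+US)$. As $S\ge1$,
\[
\frac{\kappa^2\gamma}{2}\le\frac1E\le\frac{\mu A}{\kappa}+U\le U\Bigl(1+\frac{8\sqrt m}{\kappa^2}\Bigr),
\]
which implies \eqref{eq:U}.
\end{proof}

\subsection{Wide $\mu$-region}

For large $m$ and $d=0$, standard averaging, cf. \cite{khalil}, shows that the orders in \eqref{eq:X} and \eqref{eq:U} cannot be improved.

\begin{prop}\label{prop:wide}
Let $d=0$, $\rho(s)=\max\{\mu,|s|\}$, and fix $\varsigma=\sigma/\tau^2\ge0$. For each sufficiently large $m$, a nonempty open set of initial states gives chattering solutions for which
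\[
\frac{X}{\gamma\tau^2\sqrt m}\quad\text{and}\quad\frac{U\sqrt m}{\gamma}
\]
both equal $3\pi/8+O(m^{-1/2})$.
\end{prop}

\begin{proof}
Put $\epsilon=m^{-1/2}$, $x=\epsilon\mu y$ and $s=\epsilon t/\tau$, so that $a=\epsilon\gamma y''$. While $|y|<1/\epsilon$,
\[
\varsigma\epsilon^2y''''+\epsilon y'''+y''+y=-\epsilon|y'|y'.
\]
The linear part has roots $\pm i+\epsilon/2+O(\epsilon^2)$. Its characteristic polynomial therefore factors as
\[
(z^2-\alpha z+\beta)(\varsigma\epsilon^2z^2+\beta_1\epsilon z+1/\beta),
\]
with $\alpha=\epsilon+O(\epsilon^2)$ and $\beta,\beta_1=1+O(\epsilon^2)$. Thus $\zeta=y''-\alpha y'+\beta y$ is the response to $-\epsilon|y'|y'$ of a stable filter with time scale $\epsilon$ and static gain $\beta$.

Let $r=\sqrt{y^2+y'^2}$. Start with $1<r<2$, $|\zeta|<\epsilon$ and, if $\varsigma>0$, $|\zeta'|<1$. While $r\le3$, we have $\zeta=O(\epsilon)$ and $y''=O(1)$, so the filter input has derivative $O(\epsilon)$. Consequently, for some $c>0$,
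\[
y''+y=\epsilon(1-|y'|)y'+O\bigl(\epsilon^2+\epsilon\exp(-cs/\epsilon)\bigr).
\]
On each interval of length $2\pi$, $y$ is harmonic up to $O(\epsilon)$, and $r^2/2$ changes by $\epsilon(\pi r^2-\frac83r^3)+O(\epsilon^2)$. Hence $r(2\pi n)$ stays in $(1,2)$ and eventually equals $3\pi/8+O(\epsilon)$.
\end{proof}

\subsection{Narrow $\mu$-region: motion between two zeros}

Until the end of subsection \ref{sec:exact}, let $\sigma=0$. The following picture motivates the analysis. When $x_1$ passes through zero, the damping term delivers an impulse of area about $2\ell|x_2|$. This impulse reverses the actuator between $\gamma$ and $-\gamma$ if $|x_2|\approx\gamma\tau/\ell$, and the motion between reversals is nearly parabolic. We will prove that this regime is attracting, and that no chattering solution has an asymptotically smaller error.

Measuring $t$ in units of $\tau$ and $x$ in units of $\gamma\tau^2$, we may assume $\gamma=\tau=1$ and $\mu=m<1$. Then
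\begin{equation}\label{eq:norm}
\dot a=-a-\phi+d-\frac{|v|v}{\rho(x)},\qquad\phi=\frac{x}{\rho(x)}.
\end{equation}
Put $L=\Lambda(1)$, so that $\ell\le L\le\ell+1$. A \emph{crossing} is an instant with $x=0$ and $v\ne0$. At a crossing, define
\begin{gather*}
V=|v|,\qquad P=LV-a,\qquad Q=LV+a,\\
p=(1-d)/P,\qquad q=(1+d)/Q,
\end{gather*}
the last two when $P,Q>0$. The symmetry $(x,d)\mapsto(-x,-d)$ exchanges $P$ with $Q$ and $p$ with $q$.

For $0\le x\le1$ and $v^2>2xa$, introduce
\[
\lambda=L-\Lambda(x),\quad W=\sqrt{v^2-2xa},\quad R=W\lambda-a.
\]
Here $0\le\lambda\le\min\{L,|\ln x|\}$, and $(W,R)=(V,P)$ at a crossing. These variables remove the large factor $1/\rho$. Indeed, $W\dot W=-x\dot a$ and $|v|-W=2xa/(|v|+W)$ give the exact equations
\begin{align}
W\dot W&=xa+x(\phi-d)+\phi|v|v,\label{eq:W}\\
\dot R&=a+\phi-d+\frac{2\phi av}{|v|+W}+\lambda\dot W.\label{eq:R}
\end{align}

\begin{lem}\label{lem:arc}
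For each $b>0$ there is $\delta>0$ with the following property. Let $\mu\le\delta$, and suppose that
\[
V:=W(0)\in(0,\delta],\quad P:=R(0)\ge b,\quad0\le x(0)\le V^2/b,
\]
with $v(0)>0$ if $x(0)=0$. Put
\[
T_+=2V/P,\qquad H=V^2/(2P),\qquad\eta=V\ln(1/V).
\]
Then $x$ has a first zero $T>0$, which is a crossing, and on $[0,T]$
\begin{equation}\label{eq:rough}
\frac WV,\ \frac RP=1+O(\eta),\qquad\int_0^T|a+P|\,dt=O(\eta V).
\end{equation}
If also $x(0)=0$ and $Q\ge b$, then $T/T_+$ and $\max_{[0,T]}x/H$ equal $1+O(\eta)$, and the increments between the two crossings are
\begin{equation}\label{eq:arc}
\begin{aligned}
\Delta\ln V&=-\tfrac13T_+\bigl(1-p+O(\eta)\bigr),\\
\Delta\ln P&=-T_+\bigl(1-p+O(\eta)\bigr).
\end{aligned}
\end{equation}
The implied constants depend only on $b$.
\end{lem}

\begin{proof}
Note that $PT_+=2V$ and $VT_+=4H$. Since $P\ge b$, we have $H=O(V^2)$, $T_+=O(V)$ and $T_+|\ln H|=O(\eta)$. At $t=0$,
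\begin{equation}\label{eq:init}
v^2+2Px=V^2+2Vx\lambda=V^2\bigl(1+O(\eta)\bigr).
\end{equation}
Let $[0,T]$ be the largest subinterval of $[0,2T_+]$ on which
\[
0\le x\le2H,\quad|v|\le6V,\quad|W-V|\le V/2,\quad|R|\le2P.
\]
By \eqref{eq:init}, $T>0$. Wherever $x\le H/16$,
\[
v^2=W^2+2xW\lambda-2xR\ge V^2/8.
\]
This layer is therefore traversed at most once in each direction, and every nonincreasing $h\ge0$ satisfies
\begin{equation}\label{eq:occ}
\int_0^Th(x)\,dt\le\frac6V\int_0^{H/16}h(s)\,ds+2T_+h(H/16).
\end{equation}
In particular, $\int_0^T\lambda\,dt=O(T_+|\ln H|)=O(\eta)$.

Next, $2xa=v^2-W^2=O(V^2)$, so \eqref{eq:W} gives $\dot W=O(V)$. From $a=W\lambda-R$ we get $\int_0^T|a|\,dt=O(V)$, and then \eqref{eq:R} gives $\int_0^T|\dot R|\,dt=O(V)$. Thus $W/V$ and $R/P$ equal $1+O(T_+)$. Together with $a+P=W\lambda+P-R$, this proves \eqref{eq:rough}. By integration,
\begin{equation}\label{eq:parab}
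\begin{aligned}
v&=v(0)-Pt+O(\eta V),\\
x&=x(0)+v(0)t-Pt^2/2+O(\eta Vt).
\end{aligned}
\end{equation}
By \eqref{eq:init}, the parabola in \eqref{eq:parab} has height $H(1+O(\eta))$. Its slope on $[0,2T_+]$ is at most $5V(1+O(\eta))$ in modulus, and its value at $2T_+$ is below $-7H$. For small $\delta$, only the constraint $x\ge0$ can end the interval, so $T$ is the first crossing.

Now let $x(0)=0$ and $Q\ge b$. The claims on $T$ and $\max x$ follow from \eqref{eq:parab}. Since $P+Q=2LV$, we have $V\ge b/L$ and $H\ge b/(4L^2)$. Also $\mu\le\exp(1-L)$, so $\sqrt{\mu/H}=O(1/L)=O(\eta)$. Applying \eqref{eq:occ} to the bound $0\le1-\phi\le\sqrt{\mu/x}$ yields
\[
\int_0^T(1-\phi)\,dt=O(\eta T_+).
\]
Up to errors $O(\eta V^2T_+)$, the three terms of \eqref{eq:W} now integrate to
\[
-\int_0^Tv^2dt\approx-\tfrac13V^2T_+,\qquad\tfrac23(1-d)HT_+=\tfrac13pV^2T_+,
\]
and $0$. The last value holds because $V-Pt$ is odd about $T_+/2$. This proves the first line of \eqref{eq:arc}.

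In \eqref{eq:R} we allow errors $O(\eta V)=O(\eta PT_+)$. The terms $a$, $\phi-d$ and $\lambda\dot W$ integrate to $-PT_+$, $pPT_+$ and $0$. In the remaining integral, replace $a,\phi,v,W,T$ successively by $-P,1,V-Pt,V,T_+$. Each replacement costs $O(\eta V)$, and the resulting integral vanishes by oddness. This proves the second line.
\end{proof}

\subsection{Narrow $\mu$-region: return map}

\begin{lem}\label{lem:cycle}
Let $K\ge5/\kappa$. There is $\delta_K>0$ such that, for $\mu\le\delta_K$, every solution of \eqref{eq:norm} having a crossing with $0<p,q\le K$ and $V\le\delta_K$ is chattering, and
\begin{equation}\label{eq:limit}
X=\frac{1+O(\ln L/L)}{2\kappa L^2},\qquad U=1+|d|+O\Bigl(\frac{\ln L}{L}\Bigr).
\end{equation}
Here $\delta_K$ and the implied constants depend only on $K$ and $\kappa$.
\end{lem}

\begin{proof}
By symmetry, assume that the crossing is upward. Put
\[
T_-=\frac{2V}{Q},\quad\Theta=T_++T_-,\quad\theta=\frac{T_+}{\Theta}=\frac{Q}{P+Q}.
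\]
Then $\Theta=O(V)$, and $\Theta\ge4/L$ because $1/T_++1/T_-=L$. Apply Lemma \ref{lem:arc} with $b=\kappa/(2K)$. Since $Q=2LV-P$, the positive arc gives
\[
\frac{\Delta Q}{Q}=-(1-p)\Bigl(\frac{\Theta}{3}-T_-\Bigr)+O(\eta\Theta).
\]
So $V$, $P$, $Q$ change by factors $1+O(\Theta)$, and the mirror image of Lemma \ref{lem:arc} applies to the negative arc. Adding the two arcs, the increments over a full cycle are
\begin{align}
\Delta\ln(V^3p)&=-\tfrac23\Theta\bigl(1-q+O(\eta)\bigr),\label{eq:c1}\\
\Delta\ln(V^3q)&=-\tfrac23\Theta\bigl(1-p+O(\eta)\bigr),\label{eq:c2}\\
\Delta\ln V&=-\tfrac13\Theta\bigl(1-\theta p-(1-\theta)q+O(\eta)\bigr).\label{eq:c3}
\end{align}
We iterate these formulas as long as $V$ is below a small threshold depending only on $K$ and $\kappa$. Step 2 shows that the threshold is never reached.

\emph{Step 1: bounds on $M=\max\{p,q\}$.} By \eqref{eq:c1} and \eqref{eq:c3},
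\[
\Delta\ln p=\Theta\bigl(F+O(\eta)\bigr),\quad F=\tfrac13-\theta p+\bigl(\theta-\tfrac13\bigr)q,
\]
and a symmetric formula holds for $q$. If $0.9K\le p\le K$ and $q\le K$, then
\[
\theta=\frac{(1+d)p}{(1+d)p+(1-d)q}\ge0.45\kappa.
\]
Treating $\theta\le1/3$ and $\theta\ge1/3$ separately gives $F\le1/3-\kappa K/5\le-2/3$, so $p$ decreases. If $p<0.9K$, one cycle cannot take it above $K$. Thus $M\le K$ is preserved. If $M\le1/8$, then $F\ge1/3-4M/3\ge1/6$, and both $p$ and $q$ increase. Hence, for cycle numbers $n\ge j$,
\begin{equation}\label{eq:M}
M_n\ge\min\{M_j,1/9\}\ge M_j/(9K).
\end{equation}

\emph{Step 2: bounds on $V$.} The number $B=LV=(P+Q)/2$ is a convex combination of $1/p$ and $1/q$. Suppose that a cycle starts with $B\ge3$, so that $\min\{p,q\}\le1/3$. If it ends with $p\ge q$, then it started with $q\le p(1+O(\Theta))$, hence with $q\le1/2$, and \eqref{eq:c1} gives
\[
\Delta\ln(V^3M)\le-\Theta/4\le-1/L.
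\]
Otherwise the same follows from \eqref{eq:c2}. If the cycles $j,\dots,n-1$ all start with $B\ge3$, then \eqref{eq:M} yields
\[
V_n^3\le9KV_j^3\exp\bigl(-(n-j)/L\bigr).
\]
Every maximal run of such cycles is therefore finite, and it begins either at the first crossing or with $B\le4$. It follows that
\[
V_n\le(9K)^{1/3}\max\{V_0,4/L\}\quad\text{for all }n,
\]
which is below the threshold if $\delta_K$ is small. Moreover, $B\le4(9K)^{1/3}$ eventually.

\emph{Step 3: convergence.} From then on, $p$, $q$, $B$ lie in a fixed compact subset of $(0,\infty)$, $\Theta$ is of exact order $1/L$, and $\eta=O(\ln L/L)$. By \eqref{eq:c1} and \eqref{eq:c2},
\[
\Delta\ln(p/q)=-\tfrac23\Theta\bigl(p-q+O(\eta)\bigr).
\]
Thus $z=\ln(p/q)$ satisfies, for some $c>0$,
\[
|z_{n+1}|\le(1-c/L)|z_n|+O(\ln L/L^2),
\]
and eventually $z=O(\ln L/L)$. Then $p$ and $q$ equal $1/B+O(\ln L/L)$, and by \eqref{eq:c3} the same inequality holds for $z=\ln B$. So $p$, $q$, $B$ eventually equal $1+O(\ln L/L)$.

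The cycles have durations bounded away from zero and heights $V^2/(2P)$ and $V^2/(2Q)$, up to factors $1+O(\eta)$. This gives $X$. On a positive arc, $a=W\lambda-R$ lies in $[d-1,d]$ and has mean $d-1$, up to $O(\eta)$. Together with the mirror statement, this gives $U$.
\end{proof}

\subsection{Exact accuracy limit for a first-order actuator}
\label{sec:exact}

Combining Lemma \ref{lem:cycle} with \eqref{eq:U} leads to the main result, stated in the original units.

\begin{theorem}\label{thm:exact}
Let $\sigma=0$, and fix $\gamma,\tau>0$ and a constant $|d|<\gamma$.

$i)$ As $\mu\to0$, the infimum of $X$ over all $\rho\in\mathcal R_\mu$ and all chattering solutions of \eqref{eq:loop} is $(1+o(1))X_\mu$, where
\[
X_\mu=\frac{\gamma^2\tau^2}{2(\gamma-|d|)\ln^2(\gamma\tau^2/\mu)}.
\]

$ii)$ There is $c>0$, depending only on $\kappa$, with the following property. Let $\Omega$ be the open set of states with $x_1\ne0$ and
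\begin{gather*}
\operatorname{sign}(x_1)(w+d)<-\kappa\gamma/2,\\
x_2^2+2|x_1|\,|w+d|<(c\gamma\tau)^2.
\end{gather*}
For each compact subset of $\Omega$, all sufficiently small $\mu$ and all $\rho\in\mathcal R_\mu$, every solution starting in that subset is chattering, and
\[
\frac{X}{X_\mu}=1+O\Bigl(\frac{\ln\ell}{\ell}\Bigr),\qquad\frac{U}{\gamma+|d|}=1+O\Bigl(\frac{\ln\ell}{\ell}\Bigr).
\]
\end{theorem}

\begin{proof}
We use the normalized units and begin with $ii)$. By symmetry, let $x(0)>0$. Then $W(0)<c$, $R(0)\ge\kappa/2$ and $x(0)\le W(0)^2/\kappa$, so Lemma \ref{lem:arc} applies with $b=\kappa/2$. On the compact set, $W(0)$ is bounded away from zero and $R(0)\le|a(0)|+W(0)|\ln x(0)|$ is bounded, uniformly in $\mu$. At the first crossing we thus have $V\le2c$, $P\ge\kappa/3$, and $Q=2LV-P\to\infty$ as $\mu\to0$. Lemma \ref{lem:cycle} with $K=6/\kappa$ proves $ii)$, and hence the upper bound in $i)$.

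Suppose that the lower bound fails. Then there are chattering solutions, indexed by $j$, with $\mu_j\to0$ and
\begin{equation}\label{eq:contra}
\sup_j\,2\kappa L_j^2X_j<1.
\end{equation}
We will show that Lemma \ref{lem:cycle} applies to a subsequence with a fixed $K$, which contradicts \eqref{eq:contra}. Omitting $j$, put $y(s)=L^2x(s/L)$ and $\chi=\Lambda(x)/L$. Then $y'=Lv$, $y''=a$, and
\begin{equation}\label{eq:y}
y'''=-(y''+\phi-d)/L-|y'|\chi'.
\end{equation}
At late times $|y|\le1/(2\kappa)$ and $|\chi|\le1$. Let $Y=\limsup|y'|$. Theorem \ref{thm:LK} gives $Y^2\le2U/\kappa$, and \eqref{eq:U} gives $U\ge\kappa^4/18$.

We claim that $Y\ge U/20$ for large $j$. Otherwise, choose a late $s_0$ with $|y''(s_0)|\ge0.9U$, after which $|y'|\le U/20$ and $|y''|\le2U$. While $|y''|\ge U/2$, the function $y$ has at most two monotone pieces, so the variation of $\chi$ is at most $4$. By \eqref{eq:y}, within unit time $y''$ then changes by at most
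\[
(2U+2)/L+U/5<0.3U.
\]
Hence $|y''|\ge U/2$ on all of $[s_0,s_0+1]$, which is incompatible with $|y'|\le U/20$. This proves the claim. Consequently, $U$ and $Y$ are bounded above and away from zero, uniformly in $j$.

Shift time so that $|y_j'(0)|\ge Y_j/2$ and $y_j,y_j',y_j''$ are uniformly bounded on $[-j,\infty)$. A subsequence converges locally in $C^1$ to a bounded function $\bar y$ on $\mathbb R$ with $\bar y'(0)\ne0$. Since $|\chi'|\le|y'|/(L|y|)$, equation \eqref{eq:y} shows that $y_j'''\to0$ locally uniformly on $\{\bar y\ne0\}$. On each component of this set, $\bar y$ is therefore a polynomial of degree at most two, and $y_j''\to\bar y''$.

One of these polynomials is nonconstant. As $\bar y$ is bounded, its component is a bounded interval, on which $\bar y$ is a parabolic arc with nonzero end slopes. By continuity of $\bar y'$, the next component carries an arc of the opposite sign. Denote the second derivatives of the positive and negative arcs by $-\bar P<0$ and $\bar Q>0$. Let $\bar s$ be their common zero, and put $\bar B=|\bar y'(\bar s)|$.

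Each $y_j$ with large $j$ has a crossing $s_j\to\bar s$, at which $L_jV_j\to\bar B$. Integrate \eqref{eq:y} from $s_j$ to the point of the positive arc at a small fixed distance $\epsilon$ from $\bar s$. Along the way, $|y_j'|=\bar B+O(\epsilon)+o(1)$, and $\chi$ moves monotonically from $0$ to $1-O(\ln L_j/L_j)$. Hence
\[
-\bar P-y_j''(s_j)=-\bar B+O(\epsilon)+o(1).
\]
Since $\epsilon$ is arbitrary, $P_j=L_jV_j-y_j''(s_j)\to\bar P$. In the same way $Q_j\to\bar Q$. As $V_j\to0$, Lemma \ref{lem:cycle} applies with a fixed $K$, and $2\kappa L_j^2X_j\to1$. This is the required contradiction.
\end{proof}

\begin{rem}
The set $\Omega$ does not depend on $\mu$. It contains every rest state with small $x_1\ne0$ and $w=-\gamma\operatorname{sign}(x_1)$. In case $ii)$, estimate \eqref{eq:rough} shows that the mean of $|w+\gamma\operatorname{sign}(x_1)|$ over a late cycle is $O(\gamma\ln\ell/\ell)$. The actuator thus reproduces the relay signal that the regularization was meant to remove.
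\end{rem}

\subsection{Alternative regularization}

The lower bounds depend on the numerator of the control being left unchanged. Let $d=0$, and replace $|x_2|x_2$ in \eqref{eq:loop} by $(|x_2|+\nu)x_2$ with $\nu>0$. The characteristic polynomial at the origin becomes $\sigma s^4+\tau s^3+s^2+(\nu s+\gamma)/\mu$. It is Hurwitz exactly when
\[
\nu>\gamma\tau+\frac{\sigma\nu^2}{\tau\mu}.
\]
For a first-order actuator, any $\nu>\gamma\tau$ therefore restores local exponential stability, for every $\mu$. For a second-order actuator, a suitable $\nu$ exists exactly when $\mu>4\gamma\sigma$.

\section{Numerical comparison}
\label{sec:4}

The table evaluates \eqref{eq:X} and \eqref{eq:U} for $d=0$ and $\gamma=100$, with $\mu=10^{-4}$ as in \cite{reg} and $\mu=10^{-9}$ as in the preprint of \cite{orig}. The entries are proved bounds, rounded down, and involve no simulation.

\begin{center}
\begin{tabular}{ccccc}
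\hline
$\tau$ (sec) & $\mu$ & $m$ & $X\ge$ & $U\ge$\\
\hline
$0.001$ & $10^{-4}$ & $1$ & $2.5\cdot10^{-5}$ & $5.5$\\
$0.01$ & $10^{-4}$ & $10^{-2}$ & $1.9\cdot10^{-5}$ & $27$\\
$0.01$ & $10^{-9}$ & $10^{-7}$ & $2.1\cdot10^{-6}$ & $49$\\
\hline
\end{tabular}
\end{center}

With an ideal actuator, both $x_1$ and $u$ would tend to zero \cite{reg}. In the last row, the error exceeds $2000\mu$. For the critically damped actuator with $\tau=0.01$ and $\sigma=\tau^2/4$, the bound \eqref{eq:floor} gives $X\ge6.25\cdot10^{-4}$ for every $\mu$.

\section{Conclusions}
\label{sec:5}

With a first- or second-order linear actuator and a constant load below the gain, almost no solution of the two regularized loops of \cite{reg} converges. For all denominators in $\mathcal R_\mu$, the error and amplitude of chattering solutions obey explicit lower bounds. For wide layers and no load, their orders are attained. For narrow layers, a second-order actuator leaves a fixed error floor, while a first-order actuator gives an inverse squared logarithmic law with an exact constant.

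Attainment was proved only on open sets of initial states. Global boundedness, uniqueness of a periodic motion, and matching upper bounds for intermediate $m$ or time-varying loads remain open.

\end{document}
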